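# On the Randomness Needed to Replicate Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that two laboratories draw independent samples from one distribution on $\mathbb R^d$, and that each must report a nearly optimal $k$-dimensional principal subspace, with $k\le d/2$. They share a random seed with $N$ possible values, and no eigengap is assumed. We determine how well they can agree. Without a seed, every accurate procedure has an input on which the two reports are essentially as far apart as independent, uniformly random subspaces. With a seed, the optimal mean square distance between the reports is of order $\min\{k,d/N\}$. We also find the optimal probability of identical reports, exactly and for every $N$. It follows from a formula valid for every statistical task with a finite list replicability number, together with a proof that this number is $d(d+1)/2$ for sufficiently accurate principal components analysis, whatever the value of $k$. With an eigengap the number is $k(d-k)+1$.

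## 1 Overview and Outline

A statistical procedure is replicable if two runs on independent samples, using the same random seed, usually return the same answer. The seed is the only coordination between the runs. How long must it be? We answer this question for principal components analysis (PCA). The difficulty is that eigenvalues may be nearly tied at the cutoff. Many distant subspaces are then almost equally good, and the two runs must break the tie in the same way.

Section 2 describes the case in which there is no seed. In Section 3 we treat identical reports. Theorem 2 gives the optimal replication probability of a task in terms of its list replicability number, and Theorem 3 computes that number for PCA. In Section 4 we ask only that the reports be close, and Theorem 7 gives matching bounds up to absolute constants. The lower bounds hold for every sample size, and the upper bounds for PCA in these theorems use polynomially many samples. Section 5 contains two illustrations.

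### 1.1 Background, and a practical lesson

Replicability was defined by Impagliazzo, Lei, Pitassi and Sorrell [11]. Its seedless counterpart is the global stability of Bun, Livni and Moran [2]. Chase, Moran and Yehudayoff [4] showed that optimal global stability is the reciprocal of the list replicability number, and they bounded that number by a fixed-point argument; further topological methods appear in [3]. Dixon, Pavan, Vander Woude and Vinodchandran [6] proposed determining the list size and seed length of learning problems. For estimating the biases of $m$ coins they obtained the optimal list size, $m+1$, and a seed of logarithmic length.

The closest general result is that of Hopkins and Moran [10]. They showed that global stability controls the randomness needed for replicability, and they boosted it to replication probability $1-\rho$ with about $\log(1/\rho)$ further bits. Theorem 2 uses the frequency-thresholding technique of [4, 10, 11] and sharpens this relationship to an equality for every number of seeds.

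Sample-size lower bounds for replicable PCA in a rank-one spiked model are given in [13]. Approximate forms of replicability have been studied for convex optimization [1] and classification [9]. To our knowledge, the list number and the seed length of PCA have not been determined under either the exact or the approximate criterion. Rounding every entry of the covariance matrix, as in [6], uses on the order of $d^2/\rho$ seeds. A subspace has only $k(d-k)$ degrees of freedom, so one might hope for $kd/\rho$.

We show that order $d^2/\rho$ is necessary for identical reports, even when $k=1$. For close reports, order $d/\rho$ is necessary and sufficient, even when $k=d/2$. The practical lesson is that no fixed tie-breaking convention makes separately computed principal subspaces agree on all inputs, however much data is collected. A short shared seed does.

## 2 A parable of two laboratories

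Two laboratories each observe $n$ independent draws from $\mathcal N(0,\Sigma)$, where $0\preceq\Sigma\preceq I_d$ is unknown. Fix $1\le k\le d/2$, and identify a subspace with its orthogonal projection. The *excess error* of a rank-$k$ projection $P$ is
$$\operatorname{ex}_\Sigma(P):=\sum_{i=1}^k\lambda_i(\Sigma)-\operatorname{tr}(\Sigma P),$$
where $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. A procedure is *$(\varepsilon,\delta)$-accurate* if, for every $\Sigma$, its report has excess error at most $\varepsilon$ with probability at least $1-\delta$.

The laboratories report $P$ and $P'$. We compare these by
$$\Delta^2(P,P'):=\tfrac12\|P-P'\|_F^2=k-\operatorname{tr}(PP')\in[0,k],$$
which is the sum of the squared sines of the principal angles. Independent, uniformly random subspaces have $\mathbb E\Delta^2=k(d-k)/d$.

The laboratories know that ordinary PCA returns a uniformly random subspace when $\Sigma=I$. They therefore agree in advance on a more careful procedure. It may favor certain coordinates, regularize, or round, and it may use as much data and computation as they like. Does this protect them?

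**Theorem 1.** *Suppose the laboratories run the same $(\varepsilon,\delta)$-accurate procedure and share no randomness.*

*(a) There is a $\Sigma$ with $\frac12I\preceq\Sigma\preceq I$ for which*
$$\mathbb E\,\Delta^2(P,P')\ \ge\ \frac{k(d-k)}d-16(\varepsilon+k\delta)^2 .$$

*(b) If $0<\varepsilon<\frac k{4d}$ and $0<\delta\le\frac2{d(d+1)}$, then $\inf_\Sigma\mathbb P(P=P')\le\frac2{d(d+1)}$. Some $(\varepsilon,\delta)$-accurate procedures come arbitrarily close to this value.*

The proof is at the end of Section 3.2. Part (a) says that a tie-breaking convention only changes which covariance matrix causes the disagreement.

## 3 The exact relationship between the seed and the replication probability

### 3.1 Preliminaries and the general setting

A *task* consists of a family of distributions and, for each distribution $\mathcal D$, a set of *acceptable* outputs. Outputs lie in a Euclidean space, which we order lexicographically. In the *PCA task with error $\varepsilon>0$*, the distributions are those of Section 2, and $P$ is acceptable when $\operatorname{ex}_\Sigma(P)\le\varepsilon$.

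An *$N$-seed procedure* receives a sample of fixed size and a seed $s\in\{1,\dots,N\}$. It may also use private randomness. It has *failure probability* $\delta$ if, for every $\mathcal D$ and every $s$, its output is acceptable with probability at least $1-\delta$. (A bound $\delta$ on average over the seed gives a bound $N\delta$ for each seed.) Two runs use the same uniformly random seed and are otherwise independent. The *replication probability* is the infimum over $\mathcal D$ of the probability that their outputs are equal.

The *list number* of a task, called the list replicability number in [4], is the least $L$ with the following property. For every $\delta>0$ there is a procedure such that, for each $\mathcal D$, some set of at most $L$ acceptable outputs contains its output with probability at least $1-\delta$.

For integers $N\ge1$ and $m\ge0$, define
$$\alpha(N,m):=\min\Big\{\frac1N\sum_{s=1}^N\frac1{q_s+1}\ :\ q_s\in\mathbb Z_{\ge0},\ \sum_s q_s\le m\Big\}.$$
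By convexity, the minimum divides $m$ as evenly as possible. In particular,
$$\alpha(1,m)=\frac1{m+1},\qquad \alpha(N,m)=1-\frac m{2N}\quad\text{for }N\ge m.$$

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Averages of rank-$k$ projections lie in
$$\mathcal F:=\{M:\ 0\preceq M\preceq I,\ \operatorname{tr}M=k\},$$
and $\operatorname{ex}_\Sigma$ extends to a nonnegative affine function on $\mathcal F$. It is unchanged by adding a multiple of $I$ to $\Sigma$, and
$$\operatorname{ex}_\Sigma(P)\le\operatorname{ex}_S(P)+2k\|S-\Sigma\|. \tag{1}$$

We use three standard facts.

**(F1)** The law of a Gaussian sample of fixed size is continuous in total variation as a function of $\Sigma\succ0$. Hence the probability of any output, and the mean of a bounded output, are continuous in $\Sigma$.

**(F2)** For $\tau\le1$, the sample covariance $S$ of $O(\tau^{-2}(d+\log\frac1\delta))$ draws satisfies $\|S-\Sigma\|\le\tau$ with probability at least $1-\delta$ [12]. Our upper bounds use Gaussianity only through this fact.

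**(F3)** Let $p(y)$ be the point masses of any distribution, and let $\hat p(y)$ be the frequencies in $r$ draws. Then $\mathbb E\sum_y(\hat p(y)-p(y))^2\le1/r$. By the bounded differences inequality, $r=O(\eta^{-2}\log\frac2\delta)$ draws give $\sup_y|\hat p(y)-p(y)|\le\eta$ with probability at least $1-\delta$.

### 3.2 The results

**Theorem 2.** *Let a task have list number $L<\infty$. Every $N$-seed procedure with failure probability at most $1/L$ has replication probability at most $\alpha(N,L-1)$. Conversely, for every $\delta\in(0,1)$, some $N$-seed procedure with failure probability $\delta$ has replication probability at least $(1-\delta)^2\alpha(N,L-1)$.*

**Theorem 3.** *The list number $L$ of the PCA task satisfies*
$$L=\frac{d(d+1)}2\quad\text{if }\varepsilon<\frac k{4d},\qquad\qquad \Big\lfloor\frac{d^2}4\Big\rfloor+1\le L\le\frac{d(d+1)}2\quad\text{if }\varepsilon<\frac14 .$$
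*Replication probability $(1-\delta)^2\alpha\big(N,\frac{d(d+1)}2-1\big)$ is attained with $\operatorname{poly}(d,N,1/\varepsilon)\log\frac2\delta$ samples.*

**Proof of Theorem 2:** Let $q_1,\dots,q_N$ attain $\alpha:=\alpha(N,L-1)$. Suppose a procedure with failure probability at most $1/L$ has replication probability at least $\alpha+3\eta$, where $\eta>0$.

Given $\mathcal D$, let $p_s(y)$ be the probability of output $y$ under seed $s$. Two runs with this seed agree with probability $\sum_yp_s(y)^2\le\max_yp_s(y)$. So some pair $(s,y)$ has $p_s(y)\ge\frac1{q_s+1}+3\eta$.

Now run the procedure repeatedly with every seed, and output any $y$ for which $\hat p_s(y)>\frac1{q_s+1}+\eta$ for some $s$. By (F3), with probability as close to one as we wish, such a $y$ exists and belongs to
$$\bigcup_{s=1}^N\Big\{y:\ p_s(y)>\frac1{q_s+1}\Big\}.$$
The $s$th set has at most $q_s$ elements. Each element is acceptable, because its probability exceeds $1/L$. The list number is therefore at most $L-1$, a contradiction.

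For the converse, put $\eta=1/(6NL)$. Take a procedure whose output lies in a list of at most $L$ acceptable outputs with probability at least $1-\eta$, and let $p$ denote its point masses. Run it often enough that $\sup_y|\hat p(y)-p(y)|\le\eta$ with probability at least $1-\delta$. With seed $s$, report the least $y$ for which $\hat p(y)>3s\eta$.

Let $q_s$ be the number of $y$ with $|p(y)-3s\eta|\le\eta$. Each such $y$ is in the list and is counted for only one $s$. The most likely member of the list is never counted, since its mass is at least $(1-\eta)/L>3N\eta+\eta$. Hence $\sum_sq_s\le L-1$.

When the frequencies are accurate, the report is either one of these $q_s$ outputs or the least $y$ with $p(y)>3s\eta+\eta$. So, with probability at least $1-\delta$, it lies in a fixed set of at most $q_s+1$ acceptable outputs. By the Cauchy–Schwarz inequality, two runs with seed $s$ agree with probability at least $(1-\delta)^2/(q_s+1)$. Averaging over $s$ completes the proof. ∎

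Theorem 3 needs two lemmas. The first says that a continuous, nearly optimal choice from $\mathcal F$ passes close to every point of $\mathcal F$. For symmetric $A$ with $\|A\|\le1$, write $\Sigma_A=(3I+A)/4$, so that $\frac12I\preceq\Sigma_A\preceq I$.

**Lemma 4.** *Let $\mathcal S$ be a nonzero linear space of symmetric matrices, and let $K=\{A\in\mathcal S:\|A\|\le1\}$. Let $M:K\to\mathcal F$ be continuous, with $\operatorname{ex}_{\Sigma_A}(M(A))\le\varepsilon$ for all $A\in K$.*

*(a) If $\mathcal S$ contains all symmetric matrices, then for every $Z\in\mathcal F$ some $A\in K$ has $\|M(A)-Z\|_*\le4\varepsilon$.*

*(b) Let $\kappa=\min\{\sum_{i\le k}\lambda_i(A):A\in\mathcal S,\ \|A\|=1\}$. If $4\varepsilon<\kappa$, then the orthogonal projection of $M(K)$ onto $\mathcal S$ contains a neighborhood of $0$ in $\mathcal S$.*

**Proof of Lemma 4:** Fix a symmetric $Z$. Send $A\in K$ to the point of $K$ nearest, in Frobenius norm, to $A-M(A)+Z$. By Brouwer's theorem this map has a fixed point $A$. As in the usual existence proof for variational inequalities, the fixed point satisfies
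$$\langle M(A)-Z,\ A'-A\rangle\ge0\qquad\text{for all }A'\in K. \tag{2}$$
The assumption on the excess error says that
$$\langle M(A),A\rangle\ge\sum_{i\le k}\lambda_i(A)-4\varepsilon. \tag{3}$$

In case (a), minimizing over $A'$ in (2) gives $\langle M(A)-Z,A\rangle=-\|M(A)-Z\|_*$. Since $Z\in\mathcal F$, we have $\langle Z,A\rangle\le\sum_{i\le k}\lambda_i(A)$, and (3) gives the claim.

In case (b), take any $Z\in\mathcal S$ with $\|Z\|_*<\kappa-4\varepsilon$. Setting $A'=0$ in (2) gives $\langle M(A),A\rangle\le\|Z\|_*$. By (3), this rules out $\|A\|=1$. Thus $A$ is interior to $K$ within $\mathcal S$, and (2) forces $M(A)-Z\perp\mathcal S$. ∎

**Lemma 5.** *Let $\mathcal K$ be a compact set of positive definite covariances. Suppose the PCA task, restricted to $\mathcal K$, has list number at most $m$. Then there is a continuous $M:\mathcal K\to\mathcal F$ such that each $M(\Sigma)$ is a convex combination of projections acceptable for $\Sigma$, and $M(\mathcal K)$ lies in finitely many affine spaces of dimension at most $m-1$.*

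**Proof of Lemma 5:** Take an $m$-list procedure with $\delta<1/(m+1)$, and let $p_\Sigma(P)$ be its probability of reporting $P$. The functions
$$f_P(\Sigma)=\max\Big\{0,\ p_\Sigma(P)-\frac1{m+1}\Big\}$$
are continuous by (F1). At each $\Sigma$, at most $m$ of them are positive. At least one is positive, because $(1-\delta)/m>1/(m+1)$. Moreover, $f_P(\Sigma)>0$ implies $p_\Sigma(P)>\delta$, so $P$ is acceptable.

By compactness, there is a finite set $\mathcal P$ with $\sum_{P\in\mathcal P}f_P>0$ on $\mathcal K$. Take $M=\sum_{P\in\mathcal P}f_P\,P\big/\sum_{P\in\mathcal P}f_P$. ∎

**Proof of Theorem 3:** Finitely many affine spaces of dimension $m-1$ cannot project onto an open subset of an $m$-dimensional space. Lemmas 4(b) and 5 therefore give $L\ge\dim\mathcal S+1$ whenever $4\varepsilon<\kappa$.

First let $\mathcal S$ be the traceless symmetric matrices, of dimension $d(d+1)/2-1$. If $\lambda_d(A)=-1$, the other eigenvalues sum to $1$, and so $\sum_{i\le k}\lambda_i(A)\ge k/(d-1)$. If $\lambda_1(A)=1$, then
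$$\sum_{i\le k}\lambda_i(A)\ge1-\frac{k-1}{d-1}\ge\frac k{d-1}.$$
Thus $\kappa>k/d$, which proves the first lower bound.

Next let $\mathcal S$ consist of the matrices $\left[\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right]$, with $B$ of size $\lfloor d/2\rfloor\times\lceil d/2\rceil$. Their $k$ largest eigenvalues are singular values of $B$, so $\kappa\ge1$. This proves the second lower bound.

For the upper bound we use the classical device of shifted grids; compare [6]. Put $m=d(d+1)/2-1$, and let $x\in\mathbb R^m$ list the free entries of $\Sigma-\Sigma_{dd}I$. Set $h=\varepsilon/(kd)$ and $\tau=h/(2m+2)$. For $j=0,\dots,m$, let grid $j$ have its walls at $h(\mathbb Z+\frac j{m+1})$ in every coordinate.

Use (F2) to obtain $\hat x$ with $\|\hat x-x\|_\infty<\tau$, with the desired probability. Each coordinate of $\hat x$ is at distance less than $\tau$ from the walls of at most one grid. Some grid therefore has all its walls at distance at least $\tau$ from $\hat x$. In that grid, $x$ and $\hat x$ lie in the same open cell.

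Report a top-$k$ eigenprojection, chosen by a fixed rule, of the matrix at the center of this cell. Given $\Sigma$, there is at most one possible report for each grid, and so at most $m+1$ in all. The center is within $dh/2$ of $\Sigma-\Sigma_{dd}I$ in operator norm, so the report is acceptable by (1). Using this procedure in the proof of Theorem 2 gives the stated sample size. ∎

**Proof of Theorem 1:** Part (b) is the case $N=1$ of Theorems 2 and 3.

For part (a), let $M(A)$ be the mean report under $\Sigma_A$. It is continuous and has excess error at most $\varepsilon+k\delta$. Lemma 4(a), with $Z=\frac kdI$, gives an $A$ at which
$$\mathbb E\operatorname{tr}(PP')=\|M(A)\|_F^2=\frac{k^2}d+\Big\|M(A)-\frac kdI\Big\|_F^2\le\frac{k^2}d+16(\varepsilon+k\delta)^2.\qquad∎$$

### 3.3 The effect of an eigengap

**Proposition 6.** *Fix $0<\Gamma\le\frac12$ and $\varepsilon<\frac18$. Restricted to covariances with $\lambda_k-\lambda_{k+1}\ge\Gamma$, the PCA task has list number $k(d-k)+1$.*

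**Proof of Proposition 6:** The rank-$k$ projections form a compact manifold of dimension $m=k(d-k)$. It therefore has a finite open cover by sets of nuclear-norm diameter at most $\varepsilon$, with no point in more than $m+1$ sets. Choose $\tau>0$ so that every ball of radius $\tau$ lies in one of these sets.

By (F2) and the Davis–Kahan theorem [5], we can estimate the true eigenprojection to within $\tau$, uniformly in $\Sigma$. Report a fixed representative of a set containing the $\tau$-ball around the estimate. That set contains the true eigenprojection. The report is therefore acceptable and has at most $m+1$ possible values.

For the lower bound, let $B$ range over the $k\times(d-k)$ matrices with $\|B\|_F\le\frac12$, and put
$$P_B=\frac12I+\frac12\begin{bmatrix}(I-4BB^T)^{1/2}&2B\\2B^T&-(I-4B^TB)^{1/2}\end{bmatrix}.$$
This is a rank-$k$ projection with upper right block $B$. For $\Sigma=\frac12(I+P_B)$, the excess error of $P$ is $\frac14\|P-P_B\|_F^2$.

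Suppose the list number is at most $m$. Apply Lemma 5 to these covariances, and let $f(B)$ be the upper right block of $M$. Then $\|f(B)-B\|_F\le\sqrt{2\varepsilon}<\frac12$. Brouwer's theorem, applied to $B\mapsto B-f(B)+Z$, shows that $f$ attains every sufficiently small $Z$. This contradicts the dimension bound in Lemma 5. ∎

## 4 The relationship between the seed and the distance between reports

### 4.1 The result

With an eigengap, ordinary PCA makes $\Delta(P,P')$ small and needs no seed. Without one, the trade-off is as follows.

**Theorem 7.** *Consider $N$-seed procedures for the PCA task with error $\varepsilon$ and failure probability $\delta$.*

*(a) If $\varepsilon+k\delta\le\frac1{36}$, every procedure satisfies*
$$\sup_\Sigma\mathbb E\,\Delta^2(P,P')\ge\frac1{128}\min\Big\{k,\frac dN\Big\},\qquad \sup_\Sigma\mathbb P\Big(\Delta(P,P')>\frac1{10}\Big)\ge\frac1{2000}\min\Big\{1,\frac dN\Big\}.$$

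*(b) For all $\varepsilon,\delta,\beta\in(0,1)$, some procedure using $\operatorname{poly}(d,N,1/\varepsilon,1/\beta)\log\frac2\delta$ samples satisfies, for every $\Sigma$,*
$$\mathbb E\,\Delta^2(P,P')\le\min\Big\{k,\frac{27d}N\Big\},\qquad \mathbb P\big(\Delta(P,P')>\beta\big)\le\frac{14d}N .$$

**Proof of Theorem 7(a):** Write $\bar\varepsilon=\varepsilon+k\delta$.

If $d<8$, apply Theorem 1(a) to the first seed alone. Conditional on that seed, some $\Sigma$ has $\mathbb E\Delta^2\ge\frac14$. Since $\Delta^2\le3$, it also has $\mathbb P(\Delta>\frac1{10})\ge0.08$. Dividing by $N$ gives both claims.

Now suppose $d\ge8$, and put $u=\lfloor d/8\rfloor\ge d/16$. Choose positive integers $t\le N$ and $a\le k$ with $ta\le u$. Let $F$ be a projection of rank $k-a$, and let $G=I-F$. The rank of $G$ is $r=d-k+a\ge d/2$, so $ta/r\le\frac14$.

Let $M_s$ be the mean report under seed $s$, and let $\bar M=\frac1t\sum_{s\le t}M_s$. By Lemma 4(a), there is a covariance at which
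$$\bar M=F+\frac arG+R,\qquad \operatorname{tr}R=0,\qquad\|R\|_*\le4\bar\varepsilon.$$
We work at this covariance. Note that $|\operatorname{tr}(\Pi R)|\le2\bar\varepsilon$ for every projection $\Pi$.

Put $B_s=GM_sG$. Since $0\preceq M_s\preceq I$,
$$\|FM_sG\|_F^2=\|F(I-M_s)G\|_F^2\le\operatorname{tr}\big(F(I-M_s)\big).$$
It follows that
$$\begin{aligned}\mathbb E[\Delta^2\mid s]=\operatorname{tr}(M_s-M_s^2)&\ge\operatorname{tr}\big(G(M_s-M_s^2)G\big)\\&=\operatorname{tr}(GM_s)-\|FM_sG\|_F^2-\|B_s\|_F^2\ \ge\ a-\|B_s\|_F^2.\end{aligned} \tag{4}$$

Let $\bar B=G\bar MG$, and let $\Pi\preceq G$ project onto its eigenvectors with eigenvalues above $2a/r$. Then
$$\operatorname{tr}(\Pi\bar B)\le\frac ar\operatorname{tr}\Pi+2\bar\varepsilon\le\frac12\operatorname{tr}(\Pi\bar B)+2\bar\varepsilon,$$
so $\operatorname{tr}(\Pi\bar B)\le4\bar\varepsilon$. Also $\operatorname{tr}\bar B\le a+2\bar\varepsilon$.

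For $s\le t$ we have $B_s\preceq t\bar B$. Thus $(I-\Pi)B_s(I-\Pi)$ has operator norm at most $2ta/r\le\frac12$, and
$$\|B_s\|_F^2\le\|(I-\Pi)B_s(I-\Pi)\|_F^2+2\|\Pi B_s\|_F^2\le\tfrac12\operatorname{tr}B_s+2\operatorname{tr}(\Pi B_s).$$
Averaging (4) over $s\le t$ gives
$$\mathbb E[\Delta^2\mid s\le t]\ \ge\ \frac a2-9\bar\varepsilon\ \ge\ \frac a4. \tag{5}$$
Take $t=\min\{N,u\}$ and $a=\min\{k,\lfloor u/t\rfloor\}$. Then $ta/N\ge\min\{k,d/(32N)\}$, and the first claim follows.

For the second claim, keep this $t$, take $a=1$, and use the corresponding covariance. Let $X=\operatorname{tr}(F(I-P))\ge0$, and define $X'$ from $P'$ in the same way. Then $\mathbb E[X\mid s\le t]\le2\bar\varepsilon\le\frac1{18}$ and $\|P-F\|_F^2=1+2X$. Consequently $\Delta^2\le2+2X+2X'$, and so
$$\Delta^2\le\tfrac1{100}+2\cdot\mathbf 1\{\Delta>\tfrac1{10}\}+2X+2X'.$$
With (5), this gives $\mathbb P(\Delta>\frac1{10}\mid s\le t)\ge\frac2{225}$. Finally, $t/N\ge\frac1{16}\min\{1,d/N\}$. ∎

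### 4.2 A procedure that attains the bound

Each seed declares a window of eigenvalues to be tied, and it breaks the tie by projecting its own test vectors onto that window. Different seeds have different window boundaries, so one eigenvalue can make only one seed's boundary ambiguous. We also need test vectors that seldom lose rank under projection.

For a matrix $U$, let $U[j]$ denote its first $j$ columns. Set
$$\Lambda=4d\sqrt N,\qquad\gamma=\frac1{48\Lambda d^7N^2}.$$

**Proposition 8.** *There are $\Omega_1,\dots,\Omega_N\in\mathbb R^{d\times d}$, each of norm at most $\Lambda$, with the following property. Let $1\le b\le p\le\min\{2b,d\}$, let $U\in\mathbb R^{d\times p}$ have orthonormal columns, and let $a_1,\dots,a_N\in\{0,\dots,p-b\}$. Then the matrices*
$$U[b+a_s]^T\,\Omega_s[a_s],\qquad s=1,\dots,N,$$
*have, in total, at most $4d$ singular values below $\gamma$.*

We prove this in Section 4.3. It is a quantitative variant, for nested real subspaces, of the subspace designs of Guruswami and Xing [8] and Guruswami and Kopparty [7]. The matrices are a fixed part of the procedure. They work for all $\Sigma$ at once, including a $\Sigma$ chosen with knowledge of them.

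Put $w=\varepsilon/(8k)$ and $h_s=s/(N+1)$. For a symmetric matrix $S$, define
$$\theta(S)=\frac{\lambda_k(S)+\lambda_{k+1}(S)}2,\qquad u_j(S)=\frac{\lambda_j(S)-\theta(S)}w .$$
Thus $u_j\ge0$ for $j\le k$, and $u_j\le0$ for $j>k$. With $\varphi(u)=\min\{1,\max\{0,2-|u|\}\}$, let
$$\mu_+(S)=\sum_{j\le k}\varphi(u_j(S)),\qquad\mu_-(S)=\sum_{j>k}\varphi(u_j(S)).$$
These are smoothed counts of the eigenvalues just above and just below the cutoff. We write $\Pi_W$ for the projection onto a subspace $W$.

*Rule I.* Let $V$ be spanned by the eigenvectors of $S$ with $u_j>h_s$, and let $W$ be spanned by those with $-2-h_s\le u_j\le h_s$. Put $a=k-\dim V$. Report any $k$-dimensional subspace of $V\oplus W$ that contains $V$ and the columns of $\Pi_W\Omega_s[a]$. One exists, because $\dim V\le k\le\dim V+\dim W$.

*Rule II.* Apply Rule I to $-S$ with target dimension $d-k$ and the same $w$, and report the orthogonal complement.

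*The procedure.* Compute the sample covariance $S$. With seed $s$, use Rule I if $\mu_+(S)-\mu_-(S)<\frac s{2N}$, and use Rule II otherwise.

For the analysis, set
$$g=\frac1{2(N+1)},\qquad\xi^2=\min\Big\{\frac1{4N},\frac{\beta^2}{4d}\Big\},\qquad\tau=\frac{\xi\gamma gw}{6\Lambda d}.$$
The next lemma allows any target dimension $1\le k\le d-1$, so that it also applies to Rule II.

**Lemma 9.** *Let $\Sigma$ be symmetric, with $\mu_+(\Sigma)<\mu_-(\Sigma)+1$. There are nonnegative integers $c_1,\dots,c_N$, with $\sum_sc_s\le6d$, for which the following holds. If Rule I with seed $s$ reports $P$ and $P'$ on two matrices within operator-norm distance $\tau$ of $\Sigma$, then*
$$\Delta^2(P,P')\le2c_s+4d\xi^2 .$$

**Proof of Lemma 9:** We construct from $\Sigma$ a large subspace $C_s$ that both reports nearly contain.

Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $\Sigma$, in order, and write $u_j=u_j(\Sigma)$. For each $s$, divide them among four subspaces:

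- $V_s$ is spanned by those with $u_j\ge h_s+g$;
- $W_s$ is spanned by those with $-2-h_s+g\le u_j\le h_s-g$;
- $Z_s$ is spanned by those with $u_j\le-2-h_s-g$;
- $E_s$ is spanned by the rest, for which $u_j$ is at distance less than $g$ from $h_s$ or from $-2-h_s$.

Put $e_s=\dim E_s$. The intervals defining $E_1,\dots,E_N$ are disjoint, so $\sum_se_s\le d$.

Let $b=\#\{j>k:u_j>-2\}$ and $a_s=\#\{j\le k:u_j\le h_s-g\}$. Then
$$a_s\le\mu_+(\Sigma)<\mu_-(\Sigma)+1\le b+1,$$
so $a_s\le\min\{b,k\}$. Also $\dim V_s+a_s\ge k-e_s$.

Let $U$ have the $b+\min\{b,k\}$ columns $v_{k+b},v_{k+b-1},\dots$, in this order. Since $h_s>g$, its first $b+a_s$ columns lie in $W_s$. Let $\ell_s$ count the singular values of $U[b+a_s]^T\Omega_s[a_s]$ below $\gamma$. Proposition 8 gives $\sum_s\ell_s\le4d$. (If $b=0$, every $a_s$ and $\ell_s$ is zero.) Set $c_s=2e_s+\ell_s$, so that $\sum_sc_s\le6d$.

Intersect the span of the remaining right singular vectors with the $e_s$ linear constraints $\Omega_s[a_s]y\perp E_s$. This gives a subspace $Y_s\subseteq\mathbb R^{a_s}$, of dimension at least $a_s-\ell_s-e_s$, on which
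$$\Omega_s[a_s]y\perp E_s,\qquad\|\Pi_{W_s}\Omega_s[a_s]y\|\ge\gamma\|y\|. \tag{6}$$
Define $C_s=V_s\oplus\Pi_{W_s}\Omega_s[a_s]Y_s$. Its dimension is between $k-c_s$ and $k$.

Now let $\|S-\Sigma\|\le\tau$, and let $V,W,a$ be computed from $S$. By Weyl's inequality, $\theta$ moves by at most $\tau$, and each $u_j$ moves by at most $2\tau/w<g$. In particular, $a\ge a_s$.

If $\Sigma v=\lambda v$ and $Sv'=\lambda'v'$, then $(\lambda'-\lambda)v^Tv'=v^T(S-\Sigma)v'$. Summing squares gives the Davis–Kahan bound: spectral projections of $\Sigma$ and $S$ whose eigenvalues are separated by $gw/2$ have a product of norm at most
$$\zeta:=\frac{2\sqrt d\,\tau}{gw}\le\frac{\xi\gamma}{3\Lambda}.$$
Since $gw-\tau\ge gw/2$, each of
$$\|(I-\Pi_V)\Pi_{V_s}\|,\qquad\|(I-\Pi_W)\Pi_{W_s}\|,\qquad\|\Pi_W(\Pi_{V_s}+\Pi_{Z_s})\|$$
is at most $\zeta$.

For $y\in Y_s$, put $x=\Omega_s[a_s]y$. The report contains $\Pi_Wx$, because $a\ge a_s$. By (6),
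$$\|\Pi_Wx-\Pi_{W_s}x\|\le2\zeta\|x\|\le\frac{2\zeta\Lambda}\gamma\|\Pi_{W_s}x\|.$$
The report also contains $V$. Hence every unit vector of $C_s$ is within $\zeta+2\zeta\Lambda/\gamma\le\xi$ of the reported subspace.

It follows that $\operatorname{tr}(P\Pi_{C_s})\ge(1-\xi^2)\dim C_s$, and so
$$\|P-\Pi_{C_s}\|_F^2\le c_s+2d\xi^2 .$$
The same holds for $P'$. The lemma follows from $\Delta^2(P,P')\le\|P-\Pi_{C_s}\|_F^2+\|P'-\Pi_{C_s}\|_F^2$. ∎

**Proof of Theorem 7(b):** By (F2), take enough samples that $\|S-\Sigma\|\le\tau$ except with probability $\min\{\delta,1/N\}$. The sample size has the stated form.

Under either rule, the report contains the eigenvectors of $S$ with $u_j>3$ and is orthogonal to those with $u_j<-3$. Hence $\operatorname{ex}_S(P)\le6kw$. When $\|S-\Sigma\|\le\tau$, inequality (1) gives $\operatorname{ex}_\Sigma(P)\le6kw+2k\tau\le\varepsilon$.

Suppose both sample covariances are within $\tau$ of $\Sigma$. Replacing $\Sigma$ by either of them changes $\mu_+-\mu_-$ by at most $2d\tau/w<\frac1{4N}$. The thresholds $\frac s{2N}$ are $\frac1{2N}$ apart. So, with at most one exceptional seed, determined by $\Sigma$, both runs use the rule that $\Sigma$ itself would select.

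If that rule is Rule I, then $\mu_+(\Sigma)<\mu_-(\Sigma)+1$, and Lemma 9 applies. If it is Rule II, then $\mu_-(\Sigma)<\mu_+(\Sigma)$, and Lemma 9 applies to $-\Sigma$ with target dimension $d-k$. This substitution exchanges $\mu_+$ and $\mu_-$, and taking orthogonal complements preserves $\Delta$.

The nonexceptional seeds therefore satisfy $\Delta^2\le2c_s+4d\xi^2$, where $\sum_sc_s\le12d$. Including the exceptional seed and the two sampling failures,
$$\mathbb E\Delta^2\le\frac{24d}N+4d\xi^2+\frac kN+\frac{2k}N\le\frac{27d}N .$$
Moreover, $c_s=0$ for all but at most $12d$ nonexceptional seeds, and in that case $\Delta\le\beta$. Hence $\mathbb P(\Delta>\beta)\le(12d+3)/N\le14d/N$. ∎

### 4.3 Existence of the test matrices

**Proof of Proposition 8:** Give the $\Omega_s$ independent standard normal entries. By Markov's inequality, $\sum_s\|\Omega_s\|_F^2\le\Lambda^2$ with probability at least $15/16$.

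Fix $b,p,U,s$, and $1\le a\le p-b$. The matrix $H=U[b+a]^T\Omega_s[a]$ has size $(b+a)\times a$ and independent standard normal entries. Suppose it has $\ell\ge1$ singular values below $2\gamma$. Then $\|Hy\|\le2\gamma\|y\|$ on some $\ell$-dimensional subspace.

In a basis matrix for that subspace, choose a set $J$ of $\ell$ rows whose minor has the largest absolute value. By Cramer's rule, the subspace has a basis that equals the identity on the rows in $J$ and has all its entries in $[-1,1]$. Therefore each column of $H$ indexed by $J$ is within $2\gamma\sqrt d$ of the span of the columns outside $J$.

For a fixed $J$, condition on the columns outside $J$. Their span has codimension at least $b$. A standard normal variable lies in $[-x,x]$ with probability at most $x$, so the event just described has probability at most $(2\gamma\sqrt d)^{b\ell}$.

Let $\ell_s^*$ be the largest number, over all $a\le p-b$, of singular values below $2\gamma$. A union bound over $a$ and $J$ gives
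$$\mathbb P(\ell_s^*\ge\ell)\le d^{\ell+1}(2\gamma\sqrt d)^{b\ell}\le(2\gamma d^3)^{b\ell}\qquad(\ell\ge1).$$
The variables $\ell_s^*$ are independent, and there are at most $N^{4d}$ ways to write $4d$ as an ordered sum of $N$ nonnegative integers. Hence
$$\mathbb P\Big(\sum_s\ell_s^*\ge4d\Big)\le(2\gamma d^3N)^{4bd}. \tag{7}$$

By the usual volume argument, the $d\times p$ matrices with orthonormal columns have a $(\gamma/\Lambda)$-net in operator norm with at most $(3\Lambda/\gamma)^{2bd}$ members. The probability that the event in (7) occurs at some member of the net is at most
$$(12\Lambda\gamma d^6N^2)^{2bd}=(4d)^{-2bd}\le\frac1{16d^2}.$$
There are at most $d^2$ pairs $(b,p)$. Thus, with probability at least $7/8$, the norm bounds hold and none of these events occurs.

Fix such an outcome. Replacing an arbitrary $U$ by its nearest net point changes each singular value by at most $\gamma$. A singular value below $\gamma$ therefore stays below $2\gamma$, and the proposition follows. ∎

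## 5 Illustrations

### 5.1 A first illustration

Let $d=2$ and $k=1$. The lines in the plane form a circle, and $\mathcal F$ is the disk that this circle bounds. With an eigengap, a procedure need only divide the circle into short arcs. At most two arcs meet at a point, and the optimal seedless replication probability is $1/2$.

Without an eigengap, the traceless parts of the covariances fill a disk. Accuracy forces the mean report to wind once around the center of $\mathcal F$ as the covariance goes around the boundary. Somewhere inside, the mean report equals $\frac12I$. Three competing reports must also meet somewhere, and the optimal probability falls to $1/3$.

### 5.2 A second illustration

For $k=1$ and small $\varepsilon$ and $\delta$, Theorems 2 and 3 and Proposition 6 give these optimal replication probabilities:

| | list number | $N=1$ | $N=8$ | $N=64$ |
|---|---|---|---|---|
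| $d=2$, eigengap | 2 | .500 | .938 | .992 |
| $d=2$, no eigengap | 3 | .333 | .875 | .984 |
| $d=10$, eigengap | 10 | .100 | .479 | .930 |
| $d=10$, no eigengap | 55 | .018 | .129 | .578 |

Theorem 2 applies equally to other tasks. For example, the $m$-coin problem of [6] has list number $m+1$ at small error. Its optimal replication probability with $N\ge m$ seeds is therefore exactly $1-m/(2N)$.

## 6 Summary and discussion

When no eigengap is assumed, accuracy does not make separately computed principal subspaces agree, and shared randomness is necessary. For sufficiently accurate PCA and $\rho<1/2000$, the least number of seeds is as follows, with absolute constants in each case:

| requirement | number of seeds |
|---|---|
| $P=P'$ with probability at least $1-\rho$ | $\Theta(d^2/\rho)$ |
| $\Delta(P,P')\le\frac1{10}$ with probability at least $1-\rho$ | $\Theta(d/\rho)$ |
| $\mathbb E\,\Delta^2(P,P')\le\rho k$ | $\Theta(d/(k\rho))$ |

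The seed length is thus determined to within a constant number of bits under each criterion. Under the first, the threshold is exact: at least $(d^2+d-2)/(4\rho)$ seeds are necessary, and any larger number suffices.

Three points remain open. We have not optimized the polynomial sample sizes. The matrices in Proposition 8 come from a probabilistic argument, and we have no explicit construction. Finally, for $k/(4d)\le\varepsilon<1/4$, we have determined the list number only to within a factor of about two.
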